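# How Often Must Each Player Be Averaged? Optimal Primal and Dual Communication in Distributed Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local methods for distributed minimax optimization average the primal and dual variables together, although the two can differ greatly in size and in heterogeneity. We count primal and dual communication rounds separately. Consider smooth nonconvex-strongly-concave problems with condition number $\kappa$ and gradient dissimilarities $\zeta_x,\zeta_y$, and let $T=L\Delta/\epsilon^2$. We give an algorithm that finds an $\epsilon$-stationary point with

$$O\Big(T\Big(1+\min\Big\{\big(\tfrac{\zeta_x}{\epsilon^2}\big)^{1/2},\big(\tfrac{\kappa\zeta_y}{\epsilon^2}\big)^{1/4},\sqrt\kappa\Big\}\Big)\Big)\ \text{ primal rounds and }\ O\Big(T\Big(1+\min\Big\{\big(\tfrac{\kappa\zeta_y}{\epsilon^2}\big)^{1/2},\sqrt\kappa\Big\}\Big)\Big)\ \text{ dual rounds.}$$

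Among zero-respecting algorithms, the first count is optimal once $\zeta_x\gtrsim\epsilon^2$, and the second once $\kappa\zeta_y\gtrsim\epsilon^2$. Each lower bound allows unlimited local computation and unlimited rounds of the other kind. We obtain the same characterization for nonconvex-concave problems.

## 1 Introduction

Suppose that $n\ge2$ clients wish to solve

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\Big\{F(x,y):=\frac1n\sum_{i=1}^nf_i(x,y)\Big\},$$

where only client $i$ has access to $f_i$. In applications the two variables are seldom alike. In robust training, $x$ is a network and $y$ may be a single perturbation, so averaging $x$ costs far more than averaging $y$. In a GAN, the clients' data enter only through the discriminator $y$, so all clients have the same gradient in $x$.

The analysis of local stochastic gradient descent ascent (SGDA) by Deng and Mahdavi [1] distinguishes the players in two ways. It measures heterogeneity by two numbers, $\zeta_x$ and $\zeta_y$. In its variant local SGDA+, the dual player also responds to a snapshot of $x$ that has its own refresh schedule. Nevertheless, their algorithms average $x$ whenever they average $y$, and so, to our knowledge, do later ones. This suggests a question: ***How often must each player be averaged, and whose heterogeneity decides it?***

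We answer it with matching upper and lower bounds, summarized in Table 1. There are three main findings.

- The number of dual rounds does not depend on $\zeta_x$.
- The number of primal rounds exceeds order $L\Delta/\epsilon^2$, the cost of plain minimization, only if *both* players are heterogeneous. It depends on $\zeta_y$ through a fourth root. For example, if $\zeta_y\asymp\epsilon^2$ and $\zeta_x$ is unrestricted, the optimal counts scale as $\kappa^{1/4}$ for $x$ and $\kappa^{1/2}$ for $y$.
- There is no trade-off between the two kinds of rounds. One algorithm attains both optima.

| Result | Primal rounds | Dual rounds |
|---|---|---|
| FESS-GDA [4] | $O(\kappa)$ | $O(\kappa)$ |
| Single-machine methods [6, 7], one round per gradient | $\tilde O(\sqrt\kappa)$ | $\tilde O(\sqrt\kappa)$ |
| **Theorems 4.1 and 4.2** | $\Theta(1+\min\{a,\sqrt b,\sqrt\kappa\})$ | $\Theta(1+\min\{b,\sqrt\kappa\})$ |

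*Table 1: Rounds in units of $L\Delta/\epsilon^2$, with $a=\sqrt{\zeta_x}/\epsilon$ and $b=\sqrt{\kappa\zeta_y}/\epsilon$. The primal and dual lower bounds require $a$ and $b$, respectively, to exceed a constant. For concave problems the last row holds with $\kappa=L^2D^2/\epsilon^2$ (Theorem 5.1).*

## 2 Prior Art

**Single Machine Minimax Optimization.** Nonconvex-strongly-concave problems require $\sqrt\kappa L\Delta/\epsilon^2$ gradients, up to logarithms [6, 7, 8]. In the concave case the answer is $L^2D\Delta/\epsilon^3$ [9, 10]. Our lower bounds use the zero-chain framework of Carmon et al. [11] and the idea of inserting inner chains into an outer one [8]. Bilinear inner chains appear in [9], and radial cutoffs with a concave correction appear in [12]. Our outer loop avoids logarithms by carrying its error from one subproblem to the next, as in [9].

**Distributed Minimax Optimization.** For strongly concave duals, the $\epsilon^{-4}$ rounds of [1] were improved to $\kappa^3\epsilon^{-3}$ [2], then $\kappa^2\epsilon^{-2}$ [3], then $\kappa\epsilon^{-2}$ [4]. For convex-concave problems, round lower bounds are known with and without second-order similarity [13, 14]. These works count one kind of round. The papers [15, 16] place the two *players* on different machines and count exchanges between them, which is a different problem.

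**Local Methods for Minimization.** Dividing a chain between machines is due to Arjevani and Shamir [17]. Patel et al. [18] use it for heterogeneous nonconvex problems. Our inner iteration is Peaceman–Rachford splitting, as in FedSplit [19], restarted with control variates in the style of SCAFFOLD [20].

The closest algorithmic work is by Zhang and Jaillet [21]. For nonsmooth convex minimization, they update consensus multipliers at different rates and obtain round counts linear in the size of the gradient differences. The terms $a$ and $b$ in Table 1 are of that type. The term $\sqrt b$ comes from the interaction of the two players and has no counterpart there.

## 3 Two-Rate Local Splitting

Separate round counts require some restriction on messages, since otherwise $x$ could be encoded in messages about $y$. We use the standard restriction on supports.

**Definition 1 (Zero-respecting algorithm).** Each client has a set of *known* coordinates of $(x,y)$, initially empty. There are three operations.

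- In a *local step*, client $i$ evaluates $\nabla f_i$ at a point supported on its known coordinates, and learns the coordinates in the support of that gradient.
- In a *primal round*, the clients pool their known $x$-coordinates.
- In a *dual round*, the clients pool their known $y$-coordinates.

The output must be supported on coordinates known to some client. The algorithm is otherwise arbitrary and may be randomized. We write $R_x$ and $R_y$ for its worst-case numbers of primal and dual rounds. Local steps are free.

This class contains the algorithms of [1–4], run from the origin with exact gradients.

Put $d_i=f_i-F$. For a tuple $U=(u_1,\dots,u_n)$ with mean $\bar u$, define

$$\|U\|^2=\frac1n\sum_i\|u_i\|^2,\qquad \mathsf R(U)_i=2\bar u-u_i .$$

The reflection $\mathsf R$ is a linear isometry, and applying it takes one round.

> **Algorithm 1: Two-Rate Local Splitting**
>
> **Input:** weights $\rho_x,\rho_y>0$, integers $K,S,q$, and a switch $\chi\in\{0,1\}$.
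>
> Set $\tilde x=0$, $\tilde y=0$ and $\nu_i=\chi\nabla_yd_i(0,0)$. For each epoch $k=0,\dots,K-1$:
>
> 1. Take the snapshot $z=z_k:=\tilde x$. Compute $\lambda_i=\nabla_xd_i(\tilde x,\tilde y)$. Set $u_i=\tilde x+\lambda_i/\rho_x$ and $v_i=\tilde y-\nu_i/\rho_y$.
> 2. Repeat the following block $S$ times.
>    - Repeat $q$ times: each client computes the saddle point $(x_i,y_i)$ of
>    $$f_i(x,y)+L\|x-z\|^2+\tfrac{\rho_x}2\|x-u_i\|^2-\tfrac{\rho_y}2\|y-v_i\|^2,$$
>    and then $V\leftarrow\mathsf R(2Y-V)$. *(dual round)*
>    - Let $x_i'$ be the mean of these $q$ values of $x_i$, and set $U\leftarrow\mathsf R(2X'-U)$. *(primal round)*
> 3. Let $(\tilde x,\tilde y)$ be the mean of $(x_i,y_i)$ over all clients and all $Sq$ steps. Let $\gamma_i$ be the mean of $\nabla_yf_i(x_i,y_i)$ over the steps, and set $\nu_i=\chi(\gamma_i-\bar\gamma)$.
>
> **Output:** $z_k$ for a uniformly random $k$.

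An epoch uses at most $S+2$ primal and $Sq+2$ dual rounds. Each local saddle point is a limit of local descent ascent iterates, so the algorithm is zero-respecting.

## 4 Nonconvex-Strongly-Concave Case

Let $\Phi(x)=\max_yF(x,y)$. We make the following assumptions.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Strong Concavity).** Each $f_i(x,\cdot)$ is $\mu$-strongly concave. We write $\kappa=L/\mu$.

**Assumption 3 (Initial Gaps).** $\Phi(0)-\inf\Phi\le\Delta$ and $\Phi(0)-F(0,0)\le\Delta$.

**Assumption 4 (Gradient Dissimilarity).** For some $\zeta_x,\zeta_y\in[0,\infty]$,

$$\frac1n\sum_i\sup_{x,y}\|\nabla_xd_i\|^2\le\zeta_x,\qquad\frac1n\sum_i\sup_{x,y}\|\nabla_yd_i\|^2\le\zeta_y .$$

In [1] the supremum is outside the sum. The two versions coincide for two clients and differ by a factor of at most $n$ in general. Our lower bounds hold unchanged under either one.

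**Definition 2 (Stationarity).** Let $\Phi_{1/2L}(z)=\min_x\{\Phi(x)+L\|x-z\|^2\}$. A random point $z$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla\Phi_{1/2L}(z)\|^2\le\epsilon^2$.

We use the following standard facts [5]. The function minimized in Definition 2 is $L$-strongly convex. If $\hat x$ is its minimizer, then $\nabla\Phi_{1/2L}(z)=2L(z-\hat x)$, and this gradient is Lipschitz in $z$. Under Assumption 2, the maximizer $y^*(x)$ is unique and $\nabla\Phi(x)=\nabla_xF(x,y^*(x))$ is $2\kappa L$-Lipschitz. In particular, $\nabla\Phi(\hat x)=\nabla\Phi_{1/2L}(z)$.

Throughout, we assume $T:=L\Delta/\epsilon^2\ge1$ and write

$$a=\frac{\sqrt{\zeta_x}}\epsilon,\quad b=\frac{\sqrt{\kappa\zeta_y}}\epsilon,\quad m_x=1+\min\{a,\sqrt b,\sqrt\kappa\},\quad m_y=1+\min\{b,\sqrt\kappa\}.$$

Note that $m_x\le2m_y$.

**Main techniques.** The number of primal rounds in an epoch is governed by the error in the control variates $\lambda_i$, which are computed at an inexact dual point. Smoothness alone bounds the effect of this error by a factor $\sqrt\kappa$. However, the function $x\mapsto d_i(x,y)-d_i(x,y')$ is both smooth and bounded, with a bound set by $\zeta_y$. Its gradient is therefore controlled by the square root of that bound, which gives the term $\sqrt b$. The lower bound uses a saturating bilinear coupling for which this estimate is sharp.

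### 4.1 Upper bound

**Theorem 4.1.** *Let Assumptions 1–4 hold. Run Algorithm 1 with*

$$K=\lceil16T\rceil,\quad S=\lceil8800\,m_x\rceil,\quad q=\lceil m_y/m_x\rceil,\quad\rho_x=Lm_x,\quad\rho_y=\mu qm_x,$$

*and with $\chi=1$ exactly when $b\ge\sqrt\kappa$. Then*

$$\frac1K\sum_{k=0}^{K-1}\|\nabla\Phi_{1/2L}(z_k)\|^2\le\frac{\epsilon^2}2,\qquad R_x=O(Tm_x),\qquad R_y=O(Tm_y).$$

The proof is in Appendix A; we have not optimized the constants. The primal count improves on $\sqrt\kappa\,T$ when $\min\{\zeta_x,\zeta_y\}\ll\kappa\epsilon^2$. The dual count improves on it when $\zeta_y\ll\epsilon^2$. An additional $O(\sqrt\kappa\log2\kappa)$ rounds give the stronger guarantee $\mathbb E\|\nabla\Phi\|^2\le\epsilon^2$, as shown in Appendix A.3.

Stochastic gradients of bounded variance do not change these counts. SGDA solves each local problem to any mean-square accuracy without communication, and minibatches estimate the gradients that the algorithm uses. Since the algorithm is a finite composition of Lipschitz maps, enough local steps keep the bound below $\epsilon^2$. We make no claim that the number of local steps is optimal.

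### 4.2 Lower bounds

**Theorem 4.2.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$ and $T,\kappa\ge C$. Suppose that a zero-respecting algorithm returns an $\epsilon$-stationary point on every instance of Assumptions 1–4, in every dimension.*

1. *If $a\ge C$, then $R_x\ge cTm_x$, however many dual rounds are used.*
2. *If $b\ge C$, then $R_y\ge cTm_y$, however many primal rounds are used.*

The proof is in Appendix B. The instance for part 2 has $\zeta_x=0$. Thus identical primal gradients, as in a GAN, do not reduce the dual cost.

Some threshold on the dissimilarities is necessary, as the next result shows.

**Proposition 4.3.** *Under Assumptions 1–4, if $\zeta_x+\kappa\zeta_y\le\epsilon^2/8$, then an $\epsilon$-stationary point can be found without communication.*

Together, these results determine the optimal *total* number of rounds for $T,\kappa\ge C$. It is zero when $\zeta_x+\kappa\zeta_y\le\epsilon^2/8$. It is $\Theta(Tm_y)$ when $\zeta_x+\kappa\zeta_y\ge2C^2\epsilon^2$.

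## 5 Nonconvex-Concave Case

We now drop strong concavity and assume bounded maximizers, as [1] does in its one-point-concave analysis.

**Assumption 5 (Concavity).** Each $f_i(x,\cdot)$ is concave, and each $F(x,\cdot)$ has a maximizer of norm at most $D$.

**Theorem 5.1.** *Replace Assumption 2 by Assumption 5, let $\epsilon\le LD$, and define $\kappa=L^2D^2/\epsilon^2$. Then one zero-respecting algorithm finds an $\epsilon$-stationary point with*

$$R_x=O\Big(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta}{\epsilon^3}\min\big\{\sqrt{\zeta_x},\ \sqrt{LD}\,\zeta_y^{1/4},\ LD\big\}\Big),\qquad R_y=O\Big(\frac{L\Delta}{\epsilon^2}+\frac{L^2D\Delta}{\epsilon^3}\min\Big\{1,\frac{\sqrt{\zeta_y}}\epsilon\Big\}\Big).$$

*These are $O(Tm_x)$ and $O(Tm_y)$. Theorem 4.2 also holds for this class, with different absolute constants.*

The proof is in Appendix C. The theorem shows that the two players behave differently as $\epsilon\to0$ with $\zeta_x,\zeta_y>0$ fixed. Any positive $\zeta_y$ eventually forces as many dual rounds as the single-machine gradient complexity $L^2D\Delta/\epsilon^3$. The primal player needs only a fraction of order

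$$\min\Big\{1,\ \frac{\sqrt{\zeta_x}}{LD},\ \Big(\frac{\sqrt{\zeta_y}}{LD}\Big)^{1/2}\Big\}$$

of that number.

## 6 Conclusions and Path Forward

We determined how often each player must be averaged, and showed that averaging the primal variable on a slower schedule attains both optima at once. Three questions remain open.

- When one player's dissimilarity is below its threshold and the other's is above, we know the optimal total but not the optimal pair $(R_x,R_y)$.
- With the supremum outside the sum in Assumption 4, our bounds match for fixed $n$, but the dependence on $n$ is undetermined.
- We do not know whether optimal round counts are compatible with optimal sample complexity.

## References

[1] Y. Deng, M. Mahdavi. Local stochastic gradient descent ascent: convergence analysis and communication efficiency. AISTATS 2021.

[2] P. Sharma, R. Panda, G. Joshi, P. K. Varshney. Federated minimax optimization: improved convergence analyses and algorithms. arXiv:2203.04850.

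[3] P. Sharma, R. Panda, G. Joshi. Federated minimax optimization with client heterogeneity. arXiv:2302.04249.

[4] W. Shen, M. Huang, J. Zhang, C. Shen. Stochastic smoothed gradient descent ascent for federated minimax optimization. arXiv:2311.00944.

[5] T. Lin, C. Jin, M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. ICML 2020.

[6] T. Lin, C. Jin, M. I. Jordan. Near-optimal algorithms for minimax optimization. COLT 2020.

[7] S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. UAI 2021.

[8] H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. NeurIPS 2021.

[9] S. Pan, T. Zheng, J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235.

[10] Q. Wu, Z. Gu, J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233.

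[11] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[12] Y. Peng, Z. Tang, W. Jia. On the complexity of finite-sum nonconvex-strongly-concave minimax optimization with exact proximal oracles. arXiv:2611.04806.

[13] A. Beznosikov, V. Samokhin, A. Gasnikov. Distributed saddle-point problems: lower bounds, near-optimal and robust algorithms. arXiv:2010.13112.

[14] Q. Zhou, H. Ye, L. Luo. Near-optimal distributed minimax optimization under the second-order similarity. arXiv:2405.16126.

[15] A. Zindari et al. Decoupled SGDA for games with intermittent strategy communication. arXiv:2501.14652.

[16] R. Luo, A. Rodomanov, S. U. Stich. Efficient gradient methods for distributed saddle problems. arXiv:2605.18604.

[17] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS 2015.

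[18] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS 2022.

[19] R. Pathak, M. J. Wainwright. FedSplit: an algorithmic framework for fast federated optimization. NeurIPS 2020.

[20] S. P. Karimireddy et al. SCAFFOLD: stochastic controlled averaging for federated learning. ICML 2020.

[21] J. Zhang, P. Jaillet. Multi-timescale primal dual hybrid gradient with application to distributed optimization. arXiv:2506.15387.

# Appendix

## A Proof of the Upper Bounds

### A.1 Overview of proof techniques

Fix a snapshot $z$ and let $g_i=f_i+L\|x-z\|^2$. This function is $L$-strongly convex in $x$ and $\mu$-strongly concave in $y$. Let $(\hat x,\hat y)$ be the saddle point of $\frac1n\sum_ig_i$, and put

$$\hat\lambda_i=\nabla_xg_i(\hat x,\hat y)=\nabla_xd_i(\hat x,\hat y),\qquad\hat\nu_i=\nabla_yf_i(\hat x,\hat y)=\nabla_yd_i(\hat x,\hat y).$$

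The tuples $\lambda,\nu,\hat\lambda,\hat\nu$ all have mean zero. We measure the error of a state $\mathsf s=(\tilde x,\tilde y,\nu)$ by

$$E(\mathsf s;z)=L\|\tilde x-\hat x\|^2+\mu\|\tilde y-\hat y\|^2+\frac\chi L\|\nu-\hat\nu\|^2 .$$

Let $\delta=\epsilon^2/L$. We show that an epoch contracts $E$ up to a small multiple of $\delta$. The increase in $E$ caused by moving the snapshot is then paid for by the decrease of $\Phi_{1/2L}$.

### A.2 Proof of technical lemmas

The first lemma adds a gradient term to the usual strong monotonicity inequality.

**Lemma A.1.** *For two points $(x,y)$ and $(x',y')$, let $(\alpha,\beta)=\nabla g_i(x,y)-\nabla g_i(x',y')$ and $\mathcal D=\langle\alpha,x-x'\rangle-\langle\beta,y-y'\rangle$. Then*

$$L\|x-x'\|^2+\mu\|y-y'\|^2\le\mathcal D,\qquad\|\beta\|^2\le4L\mathcal D .$$

*Proof.* We have $\mathcal D=B_1+B_2+B_3+B_4$, where

$$\begin{aligned}
B_1&=g_i(x',y)-g_i(x,y)-\langle\nabla_xg_i(x,y),x'-x\rangle,\\
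B_2&=g_i(x,y')-g_i(x',y')-\langle\nabla_xg_i(x',y'),x-x'\rangle,\\
B_3&=g_i(x,y)+\langle\nabla_yg_i(x,y),y'-y\rangle-g_i(x,y'),\\
B_4&=g_i(x',y')+\langle\nabla_yg_i(x',y'),y-y'\rangle-g_i(x',y).
\end{aligned}$$

Since $B_1,B_2\ge\frac L2\|x-x'\|^2$ and $B_3,B_4\ge\frac\mu2\|y-y'\|^2$, the first claim follows. Smoothness and concavity in $y$ give $\|\nabla_yg_i(x,y)-\nabla_yg_i(x,y')\|^2\le2LB_3$. Therefore $\|\beta\|^2\le4LB_3+2L^2\|x-x'\|^2\le4L\mathcal D$. ∎

The next lemma is an inequality of Landau–Kolmogorov type. It is the source of the fourth root.

**Lemma A.2.** *For all $x,y,y'$,*

$$\frac1n\sum_i\|\nabla_xd_i(x,y)-\nabla_xd_i(x,y')\|^2\le16L\sqrt{\zeta_y}\,\|y-y'\| .$$

*Proof.* Let $G_i=\sup\|\nabla_yd_i\|$ and $\varphi=d_i(\cdot,y)-d_i(\cdot,y')$. Then $|\varphi|\le G_i\|y-y'\|$ everywhere, and $\nabla\varphi$ is $4L$-Lipschitz. The descent lemma gives

$$\|\nabla\varphi(x)\|^2\le8L\big(\varphi(x)-\inf\varphi\big)\le16LG_i\|y-y'\|.$$

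Average over $i$ and use $\frac1n\sum_iG_i\le\sqrt{\zeta_y}$. ∎

We can now analyze one epoch.

**Lemma A.3.** *Let an epoch with an arbitrary snapshot $z$ map $\mathsf s$ to $\mathsf s^+$. Then $E(\mathsf s^+;z)\le\frac1{400}\big(E(\mathsf s;z)+\delta\big)$.*

*Proof.* Write $E=E(\mathsf s;z)$, $\hat u_i=\hat x+\hat\lambda_i/\rho_x$ and $\hat v_i=\hat y-\hat\nu_i/\rho_y$. Define

$$\mathcal E=L\|U-\hat U\|^2+\mu\|V-\hat V\|^2 .$$

*Step 1: each block decreases $\mathcal E$.* At a given step, define $(\alpha_i,\beta_i)$ and $\mathcal D_i$ by Lemma A.1 for the points $(x_i,y_i)$ and $(\hat x,\hat y)$. The local optimality conditions give

$$u_i-\hat u_i=(x_i-\hat x)+\alpha_i/\rho_x,\qquad v_i-\hat v_i=(y_i-\hat y)-\beta_i/\rho_y.$$

Since $\mathsf R(\hat U)_i=2\hat x-\hat u_i$ and $\mathsf R(\hat V)_i=2\hat y-\hat v_i$, we also have

$$(2x_i-u_i)-\mathsf R(\hat U)_i=(x_i-\hat x)-\alpha_i/\rho_x,\qquad(2y_i-v_i)-\mathsf R(\hat V)_i=(y_i-\hat y)+\beta_i/\rho_y.$$

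Expand the squares, and use that $\mathsf R$ is an isometry with $\mathsf R^2=I$:

$$\rho_x\|\mathsf R(2X-U)-\hat U\|^2+\rho_y\|\mathsf R(2Y-V)-\hat V\|^2=\rho_x\|U-\hat U\|^2+\rho_y\|V-\hat V\|^2-\frac4n\sum_i\mathcal D_i .$$

Sum this over the $q$ steps of a block. The $V$-terms telescope, and $U$ is constant. By Jensen's inequality, the first terms on the left sum to at least $q\rho_x\|\mathsf R(2X'-U)-\hat U\|^2$. Hence the block decreases

$$q\rho_x\|U-\hat U\|^2+\rho_y\|V-\hat V\|^2=qm_x\,\mathcal E$$

by at least the sum of $\frac4n\sum_i\mathcal D_i$ over its steps.

Let $\bar{\mathcal D}$ be the mean of $\mathcal D_i$ over all clients and all $Sq$ steps, and let $\mathcal E_0$ be the initial value of $\mathcal E$. Summing over blocks gives $\bar{\mathcal D}\le m_x\mathcal E_0/(4S)$. Subtracting the mean of a tuple does not increase its norm. So Lemma A.1 and Jensen's inequality yield

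$$E(\mathsf s^+;z)\le5\bar{\mathcal D}\le\frac{5\,\mathcal E_0}{4\cdot8800}.\tag{1}$$

*Step 2: the initial value.* Mean-zero tuples are orthogonal to constant tuples, and $qm_x\ge m_y$. Therefore

$$\mathcal E_0\le L\|\tilde x-\hat x\|^2+\mu\|\tilde y-\hat y\|^2+\frac{\|\lambda-\hat\lambda\|^2}{Lm_x^2}+\frac{\|\nu-\hat\nu\|^2}{\mu m_y^2}.$$

If $\chi=1$, then $\mu m_y^2\ge L$, and the last term is at most $\|\nu-\hat\nu\|^2/L$. If $\chi=0$, then $\nu=0$, and the last term is at most $\zeta_y/(\mu(1+b)^2)\le\delta$.

We have three bounds on $\lambda-\hat\lambda$. They follow from Assumption 4, smoothness, and Lemma A.2, respectively:

$$\begin{aligned}
\|\lambda-\hat\lambda\|^2&\le4\zeta_x=4a^2\epsilon^2,\\
\|\lambda-\hat\lambda\|^2&\le4L^2\big(\|\tilde x-\hat x\|^2+\|\tilde y-\hat y\|^2\big)\le4\kappa LE,\\
\|\lambda-\hat\lambda\|^2&\le8L^2\|\tilde x-\hat x\|^2+32L\sqrt{\zeta_y}\,\|\tilde y-\hat y\|\le8LE+32b\epsilon\sqrt{LE}\le16(1+b)(LE+\epsilon^2).
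\end{aligned}$$

The smallest of these is at most $16m_x^2L(E+\delta)$. Thus $\mathcal E_0\le17(E+\delta)$, and (1) proves the lemma. ∎

The last lemma handles a change of snapshot and the initial state $\mathsf s_0$.

**Lemma A.4.** *We have $E(\mathsf s;z')\le2E(\mathsf s;z)+40L\|z-z'\|^2$ and $E(\mathsf s_0;0)\le24\Delta$.*

*Proof.* Let primes denote the quantities for $z'$. Apply Lemma A.1, with snapshot $z$, to $(\hat x',\hat y')$ and $(\hat x,\hat y)$. The client average of $\mathcal D$ equals $2L\langle z'-z,\hat x'-\hat x\rangle$. It is at least $L\|\hat x'-\hat x\|^2$, so it is at most $4L\|z'-z\|^2$. Hence

$$L\|\hat x'-\hat x\|^2+\mu\|\hat y'-\hat y\|^2+\tfrac1L\|\hat\nu'-\hat\nu\|^2\le20L\|z'-z\|^2,$$

which gives the first claim.

Now take $z=0$. The saddle point property gives

$$\Phi(0)\ge F(0,\hat y)\ge\Phi(\hat x)+L\|\hat x\|^2\ge\Phi(0)-\Delta+L\|\hat x\|^2.$$

So $L\|\hat x\|^2\le\Delta$, and both $y=0$ and $y=\hat y$ satisfy $\Phi(0)-F(0,y)\le\Delta$. This gap is the average of the Bregman divergences of the functions $-f_i(0,\cdot)$ from $y^*(0)$ to $y$. For both points, therefore,

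$$\mu\|y-y^*(0)\|^2\le2\Delta,\qquad\frac1n\sum_i\|\nabla_yf_i(0,y)-\nabla_yf_i(0,y^*(0))\|^2\le2L\Delta .$$

The triangle inequality gives $\mu\|\hat y\|^2\le8\Delta$ and $\chi\|\nu-\hat\nu\|^2\le(2\sqrt2+1)^2L\Delta\le15L\Delta$. Adding the three terms of $E$ proves the second claim. ∎

### A.3 Proof of Theorem 4.1

Let $\mathsf s_k$ be the state at the start of epoch $k$, and let $\hat x_k$ correspond to $z_k$. Put

$$E_k=E(\mathsf s_k;z_k),\qquad e_k=E(\mathsf s_{k+1};z_k),\qquad r_k=L\|\hat x_k-z_k\|^2=\frac{\|\nabla\Phi_{1/2L}(z_k)\|^2}{4L}.$$

We have

$$\Phi_{1/2L}(z_{k+1})\le\Phi(\hat x_k)+L\|\hat x_k-z_{k+1}\|^2\le\Phi_{1/2L}(z_k)-r_k+e_k.\tag{2}$$

Summing over $k<K$ gives $\sum r_k\le\Delta+\sum e_k$.

Since $L\|z_{k+1}-z_k\|^2\le2e_k+2r_k$, Lemma A.4 gives $E_{k+1}\le82e_k+80r_k$. By Lemma A.3,

$$400\sum e_k\le24\Delta+82\sum e_k+80\sum r_k+K\delta\le104\Delta+162\sum e_k+K\delta .$$

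Thus $\sum e_k\le\Delta/2+K\delta/200$, and

$$\frac1K\sum_k\|\nabla\Phi_{1/2L}(z_k)\|^2\le\frac{6L\Delta}K+\frac{\epsilon^2}{50}\le\frac{\epsilon^2}2 .$$

Finally, $qm_x\le m_y+m_x\le3m_y$. Hence $S=O(m_x)$ and $Sq=O(m_y)$, which gives the round counts. ∎

*The criterion $\|\nabla\Phi\|$.* The same inequalities show that $\frac1K\sum E_k=O(\delta)$. Choose $k$ at random, and run further epochs from $(\tilde x,\tilde y)$ of $\mathsf s_k$ with the snapshot frozen at $z_k$. Use the parameters for $\zeta_x=\zeta_y=\infty$, so that $\chi=1$ and $m_x=m_y=1+\sqrt\kappa$.

If $\chi$ was previously $0$, this switch adds at most $\zeta_y/L\le\delta$ to $E$. Only the second bound on $\lambda-\hat\lambda$ is now needed, so Lemma A.3 holds without the term $\delta$. Also, $\|\nabla\Phi(\tilde x)-\nabla\Phi_{1/2L}(z_k)\|^2\le4\kappa^2LE$. Therefore $O(\log2\kappa)$ epochs give $\mathbb E\|\nabla\Phi(\tilde x)\|^2\le\epsilon^2$.

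### A.4 Proof of Proposition 4.3

Client $i$ starts at $z_0=0$. It takes $z_{k+1}$ to be the primal part of the saddle point of its own $g_i$ with snapshot $z_k$. Apply Lemma A.1 to this saddle point and $(\hat x,\hat y)$. Here $(\alpha,\beta)=-(\hat\lambda_i,\hat\nu_i)$, so Cauchy–Schwarz gives

$$L\|z_{k+1}-\hat x_k\|^2\le\mathcal D\le\frac{\|\hat\lambda_i\|^2+\kappa\|\hat\nu_i\|^2}L .$$

Use this bound in place of $e_k$ in (2), with $K=\lceil8T\rceil$. A uniformly random iterate $z$ of a uniformly random client then satisfies

$$\mathbb E\|\nabla\Phi_{1/2L}(z)\|^2\le\frac{4L\Delta}K+4(\zeta_x+\kappa\zeta_y)\le\epsilon^2.\qquad∎$$

## B Proof of the Lower Bounds

### B.1 Overview of proof techniques

We build a chain of $B$ stages. Completing a stage requires crossing a path whose links alternate between two groups of clients. The path lies in $x$ or in $y$, depending on which kind of round we wish to force.

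The difficulty is that the dissimilarity must be bounded on the whole space, independently of $B$. We achieve this by applying one Lipschitz penalty to all of a group's links together. We then show that no stationary point appears where this penalty saturates.

Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. We require $\Gamma'\le8$ everywhere and $\Gamma'\ge1$ on $[\frac5{16},\frac7{16}]$. For $p\in\mathbb R^B$, let

$$N(p)=\sum_{j=1}^B\psi(p_j)-\sum_{j=1}^{B-1}\Gamma(p_j+\tfrac38)\,\Gamma(p_{j+1}),\qquad\psi(t)=-\int_0^t\min\{|s|,1-s\}\,ds .$$

Then $N(0)=0$ and $N\ge-5B/4$. Let $P_j\in\mathbb R^B$ consist of $j$ ones followed by zeros, and set $\phi_j(p)=1-\Gamma(\|p-P_{j-1}\|)$ for $1\le j\le B$. At most one $\phi_j$ is nonzero at any point, and $|p_j|\le\frac12$ on its support.

Fix an integer $m\ge1$, and put $M=100m$ and $\theta=10^{-3}$. Let $w=(w_1,\dots,w_B)$ with $w_j\in\mathbb R^{3m}$. Let $e_{\rm in}$ and $e_{\rm out}$ be the indicators of the first and last $m$ coordinates, scaled to unit norm. Define

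$$\Xi_\pm(p,w)=\theta\sum_{j=1}^B\phi_j(p)\big[\sin\langle e_{\rm in},w_j\rangle\pm p_j\sin\langle e_{\rm out},w_j\rangle\big].$$

We have $|\Xi_\pm|\le2\theta$, $\|\nabla_w\Xi_\pm\|\le\frac32\theta$ and $\|\nabla_p\Xi_\pm\|\le13\theta$. The gradients of $N$ and $\Xi_\pm$ are Lipschitz with an absolute constant. This holds because $N$ couples only neighboring coordinates and the terms of $\Xi_\pm$ do not overlap.

*Link* $(j,k)$ joins $w_{j,k}$ to $w_{j,k+1}$. Let $A_1w$ list the differences $w_{j,k}-w_{j,k+1}$ over all $j$ and odd $k$. Let $A_2w$ do the same for even $k$. Then $\|A_l\|=\sqrt2$. For a function $h$ to be chosen, put

$$W(w)=\tfrac12\|w\|^2+h(\|A_1w\|)+h(\|A_2w\|),\qquad\Psi_\pm=N\pm(W-\Xi_\pm).$$

### B.2 Proof of technical lemmas

The first lemma shows that an unfinished chain has a large gradient.

**Lemma B.1.** *Let $h$ be $C^1$, with $h(0)=h'(0)=0$ and $h'(r)\ge\min\{M^2r,M\}$. If $p_B\le\frac12$, then $\|\nabla\Psi_\pm(p,w)\|>c_0:=\theta^2/10$.*

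*Proof.* Suppose that $\|\nabla\Psi_\pm\|\le c_0$. Then $\|\nabla N(p)\|\le14\theta\le\frac1{16}$.

If $p_j\le\frac12$, all terms of $\partial_jN$ are nonpositive. If $p_j>\frac12$, only the term $\psi'(p_j)$ remains. In both cases

$$|\partial_jN|\ge|\psi'(p_j)|=\operatorname{dist}(p_j,\{0,1\}).$$

So $p$ is within distance $\frac1{16}$ of some $v\in\{0,1\}^B$. If $v_j=0$ and $v_{j+1}=1$, then $\partial_jN\le-1$, which is impossible. Since $v_B=0$, it follows that $v=P_{j-1}$ for some $j\le B$. Near $p$, the function $\phi_j$ equals $1$ and the others vanish.

Let $r_l=\|A_lw\|$. Since $\|\nabla W-\nabla_w\Xi_\pm\|\le c_0$, we have $\|\nabla W\|\le2\theta$. Thus

$$\|w\|^2+\sum_lr_lh'(r_l)=\langle\nabla W,w\rangle\le2\theta\|w\| .$$

This gives $\|w\|\le2\theta$ and $\sum_lr_lh'(r_l)\le\theta^2$. The hypothesis on $h$ now forces $M^2(r_1^2+r_2^2)\le\theta^2$. By Cauchy–Schwarz along the path, any two entries of $w_j$ differ by at most $\sqrt{3m}\,\theta/M$. If $\bar w$ is the mean of these entries, then

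$$\big|\langle e_{\rm out},w_j\rangle-\sqrt m\,\bar w\big|\le\sqrt3\,m\theta/M\le\theta/50 .$$

Next, take the inner product of $\nabla W-\nabla_w\Xi_\pm$ with $m^{-1/2}$ times the indicator of the coordinates of $w_j$. This vector has norm $\sqrt3$ and lies in the kernels of $A_1$ and $A_2$. We obtain

$$3\sqrt m\,\bar w\ge\theta\big(\cos\langle e_{\rm in},w_j\rangle-\tfrac1{16}\big)-\sqrt3\,c_0\ge0.9\,\theta .$$

Hence $\theta/4\le\langle e_{\rm out},w_j\rangle\le2\theta$, and

$$\partial_{p_j}\Psi_\pm=\partial_jN-\theta\sin\langle e_{\rm out},w_j\rangle\le-\theta^2/5 .$$

This contradicts $\|\nabla\Psi_\pm\|\le c_0$. ∎

We now define three instances. Divide the clients into groups $l=1,2$ of sizes $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor$. Group $l$ *owns* the links listed in $A_l$. A client in group $l$ receives

$$f_i^0=f^{\rm com}+\frac n{n_l}f^{(l)}.$$

Here $n/n_l\le3$, and the average objective is $f^{\rm com}+f^{(1)}+f^{(2)}$.

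Let $H(r)=\int_0^r\min\{s,1\}\,ds$. The function $H(\|\cdot\|)$ is convex, $1$-Lipschitz and $1$-smooth. Fix a smooth nondecreasing $\varpi$ with $\varpi(t)=t$ on $[0,2]$ that is constant on $[3,\infty)$, and set $\pi(u)=\varpi(\|u\|)u/\|u\|$. In every dimension, $\pi$ and its first two derivatives are bounded by one absolute constant $c_\pi$. Put $Q(t)=\frac12t^2+3c_\pi^2M^2(t-1)_+^2$.

**Instance I.** Take $x=p$ and $y=w$, with

$$f^{\rm com}=N+\Xi_--\tfrac12\|w\|^2,\qquad f^{(l)}=-H(M\|A_lw\|).$$

**Instance II.** Take $m=1$, $x=(p,w)$ and $y\in\mathbb R$, with

$$f^{\rm com}=N-\Xi_++\tfrac12\|w\|^2-\tfrac12y^2,\qquad f^{(l)}=H(M\|A_lw\|).$$

**Instance III.** Take $x=(p,w)$ and $y=(y^1,y^2)$, where $y^l$ has one coordinate for each link of group $l$. Set

$$f^{\rm com}=N-\Xi_++\tfrac12\|w\|^2-\sum_lQ(\|y^l\|),\qquad f^{(l)}=M^2H\Big(\frac{\|A_lw\|}M\Big)+M^2\Big\langle\pi(y^l),\pi\Big(\frac{A_lw}M\Big)\Big\rangle .$$

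Write $\Phi^0$ for the envelope and $d_i^0$ for the client deviations of an instance. The next lemma collects their properties.

**Lemma B.2.** *There is an absolute constant $\ell\ge1$ such that the following hold in each instance.*

1. *The function $(x,y)\mapsto f_i^0(x,y/M)$ is $\ell$-smooth, and $f_i^0(x,\cdot)$ is $\frac12$-strongly concave.*
2. *The pair $(\sup\|\nabla_xd_i^0\|,\sup\|\nabla_yd_i^0\|)$ is $(0,O(M))$ in I, $(O(1),0)$ in II, and $(O(M),O(M^2))$ in III.*
3. *Both initial gaps are at most $2B$, and $\|y^*(x)\|\le5$ for all $x$.*
4. *$\|\nabla\Phi^0(x)\|>c_0$ whenever $p_B\le\frac12$.*

*Proof.* By the chain rule, the $xx$, $xy$ and $yy$ Lipschitz constants of the gradient are $O(1)$, $O(M)$ and $O(M^2)$. In Instance III, for example, each derivative of $f^{(l)}$ in $w$ removes one factor of $M$ from the prefactor $M^2$. This proves the smoothness claim. The same computation for first derivatives proves part 2, because $d_i^0$ is a combination of $f^{(1)}$ and $f^{(2)}$ with bounded coefficients.

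Strong concavity is clear in II. In I, it follows from $\|\nabla_w^2\Xi_-\|\le\theta$. In III, the coupling is linear in $y^l$ on $\|y^l\|\le2$. Outside this ball, its Hessian in $f_i^0$ has norm at most $3c_\pi^2M^2$. There the Hessian of $(\|y^l\|-1)_+^2$ is at least the identity, so the second term of $Q$ compensates.

In I, the average objective is $\Psi_-$ with $h(r)=H(Mr)$. At $w=y^*(p)$ we have $\nabla_w\Psi_-=0$, so part 4 follows from Lemma B.1. Also, $\|w\|^2\le\langle\nabla W,w\rangle\le2\theta\|w\|$ at this point, and $N\le\Phi^0\le N+2\theta$. This proves part 3 for I.

In II, $\Phi^0=\Psi_+$ with the same $h$, and $y^*=0$.

In III, the maximizing $y^l$ is aligned with $A_lw$ and has norm at most $3$. Therefore $\Phi^0=\Psi_+$ with

$$h(r)=M^2H(r/M)+J\big(M^2\varpi(r/M)\big),\qquad J(s)=\max_{t\ge0}\{s\varpi(t)-Q(t)\}.$$

By strong concavity, the maximizer is unique for the values of $s$ that occur. So $J$ is convex and $C^1$ there. For $s\le1$ the maximizer is $t=s$, and hence $J'(s)\ge\min\{s,1\}$ throughout. Both terms of $h$ are nondecreasing. For $r\le M$, the second has derivative $MJ'(Mr)\ge\min\{M^2r,M\}$. For $r\ge M$, the first has derivative $M$.

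Lemma B.1 thus gives part 4 for II and III. Part 3 follows in both cases from $\Phi^0(0)=0$ and $\Phi^0\ge N-2\theta$. ∎

The last lemma counts rounds. A *$w$-round* means a dual round in Instance I and a primal round in Instances II and III.

**Lemma B.3.** *No client knows $p_B$ until at least $Bm$ $w$-rounds have occurred.*

*Proof.* For $j\le B$ and $m\le k\le2m$, let $\mathcal U_{j,k}$ consist of

$$p_1,\dots,p_{j-1},\qquad\text{all coordinates of }w_1,\dots,w_{j-1},\qquad w_{j,1},\dots,w_{j,k}.$$

In Instance III, also include the dual coordinates of links with both endpoints in this set. These sets increase in lexicographic order, and none contains $p_B$.

Consider a point supported in $\mathcal U_{j,k}$. The gradient of $f^{\rm com}$ at this point is supported in $\mathcal U_{j,k}$, for the following reasons.

- For $j'\ge j$ we have $\partial_{j'}N=0$, because $\psi'(0)=\Gamma(0)=\Gamma'(0)=0$.
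- For $j'>j$, the function $\phi_{j'}$ vanishes nearby. For $j'\le j$, its gradient is parallel to $p-P_{j'-1}$.
- We have $p_j=\langle e_{\rm out},w_j\rangle=0$, and $e_{\rm in}$ is supported on the first $m\le k$ entries.
- The remaining terms are radial.

Call a link *active* if one of its endpoints is nonzero or, in III, its dual coordinate is nonzero. The derivative of $\pi$ at $u$ is a combination of $I$ and $uu^\top$. Hence, in all three instances, $\nabla f^{(l)}$ is supported on the endpoints and dual coordinates of active links owned by group $l$. The only active link that can leave $\mathcal U_{j,k}$ is $(j,k)$, and it is active only if $w_{j,k}\ne0$.

Let $t_{j,k}$ be the first time at which any client learns a coordinate outside $\mathcal U_{j,k}$. By the above, this client belongs to the group that owns link $(j,k)$, and it already knows $w_{j,k}$.

Now let $k>m$. This client cannot have learned $w_{j,k}$ from its own gradient. Indeed, consider a point supported in $\mathcal U_{j,k}$ with $w_{j,k}=0$. The derivative of $f^{\rm com}$ in this coordinate is $\pm w_{j,k}=0$, since the coordinate lies in the middle third of the path. The only link of the client's group that contains it is $(j,k)$, which is inactive.

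The client therefore learned $w_{j,k}$ in a $w$-round. Since $w_{j,k}\notin\mathcal U_{j,k-1}$, that round took place between $t_{j,k-1}$ and $t_{j,k}$. These $Bm$ time intervals are disjoint, and they all end by the time $p_B$ is learned. ∎

### B.3 Proof of Theorem 4.2

Put

$$r=\frac{\ell\epsilon}{c_0L},\qquad s=\sqrt{\frac{2\ell}\kappa},\qquad B=\Big\lfloor\frac{c_0^2T}{2\ell}\Big\rfloor,\qquad f_i(x,y)=\frac{Lr^2}\ell\,f_i^0\Big(\frac xr,\frac{sy}r\Big).$$

Suppose that $sM\le1$. By Lemma B.2, each $f_i$ is $L$-smooth and $\mu$-strongly concave in $y$, and both initial gaps are at most $2BLr^2/\ell\le\Delta$. If $(G_x,G_y)$ is the pair in part 2 of that lemma, then the rescaled instance satisfies

$$\sup\|\nabla_xd_i\|=O(\epsilon G_x),\qquad\sqrt\kappa\,\sup\|\nabla_yd_i\|=O(\epsilon G_y),\qquad\|y^*(x)\|=O(\sqrt\kappa\,\epsilon/L).\tag{3}$$

Moreover, $\|\nabla\Phi\|>\epsilon$ wherever the coordinate $p_B$ is at most $r/2$.

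Suppose that a point $z$ has $p_B=0$ and $\|\nabla\Phi_{1/2L}(z)\|\le\epsilon$. Then $\|\hat x-z\|\le\epsilon/(2L)\le r/2$ and $\|\nabla\Phi(\hat x)\|\le\epsilon$, a contradiction. A successful algorithm must therefore learn $p_B$ with positive probability. Rescaling preserves supports, so Lemma B.3 shows that this takes $Bm=\Omega(Tm)$ $w$-rounds.

It remains to choose the instance. Let $c'$ be a sufficiently small absolute constant, and then take $C$ sufficiently large. Each choice below has $sM\le1$ and, by (3), satisfies Assumption 4.

- For part 2, use Instance I with $m=\lfloor c'\min\{b,\sqrt\kappa\}\rfloor\ge1$. This gives $R_y=\Omega(Tm_y)$.
- For part 1, if $m=\lfloor c'\min\{a,\sqrt b,\sqrt\kappa\}\rfloor\ge1$, use Instance III. This gives $R_x=\Omega(Tm_x)$.
- Otherwise $m_x=O(1)$. Instance II is admissible because $a\ge C$, and it gives $R_x=\Omega(T)=\Omega(Tm_x)$. ∎

## C Proof of Theorem 5.1

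For the upper bound, let $\mu=\epsilon^2/(128LD^2)$ and define

$$f_i'(x,y)=f_i(x,y/2)-\tfrac\mu2\|y\|^2 .$$

For an increment $(\xi,\eta)$, the first-order Taylor remainder of $f_i'$ is bounded in absolute value by

$$\tfrac L2\big(\|\xi\|^2+\tfrac14\|\eta\|^2\big)+\tfrac\mu2\|\eta\|^2\le\tfrac L2\|(\xi,\eta)\|^2.$$

So $f_i'$ is $L$-smooth. It is $\mu$-strongly concave in $y$, with $L/\mu=128\kappa$, and the dissimilarities have not increased.

Testing with $y=2y^*(x)$ shows that the new envelope $\Phi'$ satisfies

$$\Phi-\frac{\epsilon^2}{64L}\le\Phi'\le\Phi .$$

In particular, the new initial gaps are at most $2\Delta$.

Let $\hat x$ and $\hat x'$ minimize $\Phi+L\|\cdot-z\|^2$ and $\Phi'+L\|\cdot-z\|^2$, respectively. Both functions are $L$-strongly convex. Adding their quadratic growth inequalities gives $L\|\hat x-\hat x'\|^2\le\epsilon^2/(64L)$. Hence $\|\nabla\Phi_{1/2L}-\nabla\Phi'_{1/2L}\|\le\epsilon/4$ everywhere.

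Applied to $(f_i')$, Theorem 4.1 therefore returns a point $z$ with

$$\big(\mathbb E\|\nabla\Phi_{1/2L}(z)\|^2\big)^{1/2}\le\epsilon/\sqrt2+\epsilon/4<\epsilon,$$

using $O(Tm_x)$ primal and $O(Tm_y)$ dual rounds.

For the lower bounds, use the instances of Appendix B.3 with condition number $c''L^2D^2/\epsilon^2$, where $c''$ is a small absolute constant. By (3), their maximizers have norm at most $D$, so they satisfy Assumption 5. This choice changes $b$, $m_x$ and $m_y$ only by constant factors. ∎
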